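# EXISTENCE OF SOLUTIONS TO EQUILIBRIUM PROBLEMS WITH EQUILIBRIUM CONSTRAINTS UNDER GENERALIZED ORDER OPTIMALITY

Claude

*Autonomous unpublished manuscript*

**Abstract** Mordukhovich derived necessary optimality conditions for Equilibrium Problems with Equilibrium Constraints (EPECs) whose upper level is ordered by an arbitrary set $\Theta\subset\mathbb R^d$ containing the origin. We ask which sets $\Theta$ guarantee that a local solution exists when the feasible set is nonempty and compact. All problems with continuous costs are solvable if and only if, near the origin, $\Theta$ lies on one side of a hyperplane through the origin. All affine problems are solvable if and only if a weaker lexicographic condition holds. For both classes we also characterize solvability after almost every rotation of the cost vector.

We then consider possibly nonconvex ordering cones with free disposal, such as those given by voting among the leaders. Here $n\ge2$ upper level variables range over a polytope, and the lower level is a strongly monotone linear complementarity problem of order $m\ge1$. Let $\nu$ be the least number of interior points of $\Theta$ with zero sum. Solutions always exist for affine costs exactly when $\nu>n+m+1$, for strictly convex costs exactly when $\nu>n2^m$, and for Lipschitzian costs exactly when $\nu=\infty$.

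**Keywords:** Equilibrium Problems with Equilibrium Constraints, Generalized Order Optimality, Existence of Solutions, Lexicographic Order, Nakamura Number.

## 1 Introduction

In [7] Mordukhovich treats EPECs as multiobjective problems and studies two solution concepts for the upper level. One uses *closed preference relations*. The other is *generalized order optimality*, in which improvements are described by a set $\Theta$ that need not be convex, conic, or solid; see also [8, Section 5.3]. Necessary conditions are obtained for both concepts, while existence is not discussed.

For closed preferences, compactness alone gives a solution (see Section 2). For generalized orders it does not, and the necessary conditions cannot detect the failure. Indeed, if $z^*$ is any nonzero basic normal to $\Theta$ at the origin and the cost $f$ is Lipschitzian, then every feasible minimizer of $\langle z^*,f\rangle$ satisfies the subdifferential condition of [7, Theorem 3.2]. This raises the following question.

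> *For which ordering sets $\Theta$ do EPECs have solutions, and how does the answer depend on the equilibrium constraints?*

Existence of efficient points is well understood for convex ordering cones [1, 14]. Generalized order optimality and its solution sets are studied in [16, 17]. It is elementary that a half-space containing $\Theta$ produces solutions by scalarization, and we claim no novelty for this. We are not aware of earlier conditions on an arbitrary set $\Theta$ that are both necessary and sufficient. Section 3 gives four such conditions, for four meanings of solvability, and shows that they are all different.

For nonconvex cones the closest results come from voting theory. Let $\nu$ be the least number of winning coalitions with empty intersection. Nakamura [10] proved that an undominated alternative exists for all preference profiles exactly when there are fewer than $\nu$ alternatives. For continuous convex preferences on a compact convex set of dimension $n$, the condition is $\nu>n+1$. This is due to Greenberg [4] for quota rules, and to Schofield [12] and Strnad [15] in general.

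Equilibrium constraints destroy convexity of the feasible set, so these results do not apply to EPECs. Section 4 finds the exact replacement for strongly monotone linear complementarity constraints, when $n\ge2$ and $\Theta$ is a cone with free disposal. Although the feasible set keeps its dimension, *each additional complementarity constraint raises the threshold by one for affine costs and doubles it for strictly convex costs*, starting from $n+2$ and $2n$ at $m=1$.

Section 2 contains the definitions and two tests for optimality. We write $\mathbb B$ for the closed unit ball and $\mathbf 1:=(1,\dots,1)$. Inequalities between vectors and convexity of vector functions are understood componentwise.

## 2 Solutions and Tests for Optimality

Consider the constraints
$$x\in X\subset\mathbb R^n,\qquad y\in S(x):=\{y\in\mathbb R^m\mid 0\in q(x,y)+Q(x,y)\}.\tag{2.1}$$
This is the model of [7], since the restriction $x\in X$ can be included in $Q$. Let $\Omega$ be the set of feasible pairs $w=(x,y)$. *Throughout, $\Omega$ is nonempty and compact, $f\colon\Omega\to\mathbb R^d$ is continuous, and $0\in\Theta\subset\mathbb R^d$.*

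**Definition 2.1 (solutions).** A point $\bar w\in\Omega$ is a *solution* if it is locally $(f,\Theta)$-optimal in the sense of [7, Definition 3.1]. That is, for some neighborhood $U$ of $\bar w$ and some sequence $z_k\to0$,
$$f(w)-f(\bar w)+z_k\notin\Theta\quad\text{for all }w\in\Omega\cap U\text{ and all }k.\tag{2.2}$$
The solution is *global* if $U$ can be the whole space.

We call a problem *affine* if $f$ is affine and $\Omega$ is a finite union of polytopes. Our main example of such a feasible set is given by the linear complementarity system
$$x\in X,\qquad 0\le y\perp My+Gx+c\ge0,\tag{2.3}$$
where $X$ is a nonempty polytope and $M$ is positive definite, not necessarily symmetric. In this case $S$ is single-valued, piecewise affine, and Lipschitzian [3]. Choosing which member of each complementary pair vanishes splits $\Omega$ into at most $2^m$ *pieces*. Each piece is a polytope of dimension at most $n$ and is a face of
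$$\Pi:=\{(x,y)\mid x\in X,\ y\ge0,\ My+Gx+c\ge0\}.$$

A convex body $A\subset\mathbb R^d$ is a *$\Theta$-trap* if for all $a\in A$ and $r>0$ there is $\theta\in\Theta\cap r\mathbb B$ with $a+\theta\in\operatorname{int}A$. Since $0\in\Theta$, only boundary points $a$ need to be checked.

**Lemma 2.2 (tests for optimality).**

(i) *If $f(\bar w)+\theta\in\operatorname{int}f(\Omega\cap U)$ for some $\theta\in\Theta$, then (2.2) fails with this $U$ for every sequence $z_k\to0$. In particular, there is no solution if $f$ maps $\Omega$ homeomorphically onto a $\Theta$-trap.*

(ii) *Let $f(\Omega)-f(\bar w)\subset D$, where $D$ is convex with nonempty interior. If $\Theta\cap r\mathbb B\cap\operatorname{int}D=\emptyset$ for some $r>0$, then $\bar w$ is a solution.*

**Proof.** In (i), we have $f(\bar w)+\theta-z_k\in f(\Omega\cap U)$ for large $k$. In (ii), fix $b\in\operatorname{int}D$. For all sufficiently small $z\in D$ and all $t\in(0,1]$,
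$$z+tb=(1-t)z+t(z+b)\in\operatorname{int}D.$$
By continuity of $f$, (2.2) holds with a small $U$ and $z_k=t_kb$ for small $t_k\downarrow0$. $\square$

For comparison, let $\prec$ be a closed preference in the sense of [7, Definition 4.1], with level sets $\mathcal L(z)$. If a chain in $f(\Omega)$ has no least element, then the nested compact sets $f(\Omega)\cap\operatorname{cl}\mathcal L(z)$, with $z$ in the chain, have a common point. Almost transitivity makes this point a lower bound of the chain. The standard application of Zorn's lemma therefore gives a minimizer. Existence is thus an issue only for generalized orders.

## 3 Existence for EPECs via General Ordering Sets

We start with a construction of smooth traps. A sequence $\theta_k\to0$ in a Euclidean space $V$ is *surrounding* if every nonzero $u\in V$ satisfies $\langle u,\theta_k\rangle<0$ for infinitely many $k$.

**Lemma 3.1 (smooth traps).** *For every surrounding sequence there is a convex $C^\infty$ function $\varphi\colon V\to[0,\infty)$ with $\varphi(0)=0$ and $\{\varphi\le1\}\subset2\sqrt{\dim V}\,\mathbb B$ such that*
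$$\varphi(a)=1\ \Longrightarrow\ \varphi(a+\theta_k)<1\ \text{ for infinitely many }k.$$

**Proof.** We use induction on $\dim V$, taking $\varphi=0$ when $V=\{0\}$. If $V\ne\{0\}$, delete the zero terms of the sequence and consider the convex cone
$$C:=\Big\{u\ \Big|\ \liminf_{k\to\infty}\langle u,\theta_k\rangle/\|\theta_k\|\ge0\Big\}.$$
An interior point $u$ of $C$ would satisfy $\langle u,\theta_k\rangle>0$ for all large $k$, which is impossible. Hence $W:=\operatorname{span}C\ne V$.

Let $\pi$ be the orthogonal projector onto $W$. The sequence $\pi\theta_k$ is surrounding in $W$, so induction provides a function $\varphi_0$ on $W$. By compactness of $\{\varphi_0=1\}$, for every $j$ there is $\gamma_j>0$ such that
$$\varphi_0(b)=1\ \Longrightarrow\ \varphi_0(b+\pi\theta_k)\le1-\gamma_j\ \text{ for some }k\ge j.\tag{3.1}$$

Put $s_j:=(1+\sup_{k\ge j}\|\theta_k\|)^2$, so that $s_j\to1$. Fix a convex $C^\infty$ function $\zeta\ge0$ on $\mathbb R$ that vanishes exactly on $(-\infty,0]$, and define
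$$\chi(t):=\sum_{l\ge1}c_l\,\zeta(t-1-1/l),\qquad c_1:=1/\zeta(2).$$
For $l\ge2$, choose $c_l>0$ so small that the series converges locally uniformly with all derivatives and
$$c_l\,\zeta(s_j-1-1/l)\le2^{-l}\gamma_j\quad\text{for all }j.$$
This is possible because, for fixed $l$, the left side is nonzero for only finitely many $j$. The function $\chi$ is convex, vanishes on $(-\infty,1]$, and has positive derivative on $(1,\infty)$. Moreover, $\chi(4)\ge1$ and $\chi(s_j)<\gamma_j$ for large $j$.

Set
$$\varphi(b+v):=\varphi_0(b)+\chi(\|v\|^2),\qquad b\in W,\ v\in W^\perp.$$
Only the last assertion of the lemma remains to be checked. Let $a=b+v$ and $\varphi(a)=1$.

If $\|v\|>1$, then $\nabla\varphi(a)\notin W$, so $\nabla\varphi(a)\notin C$. Thus $\langle\nabla\varphi(a),\theta_k\rangle\le-\gamma\|\theta_k\|$ along a subsequence for some $\gamma>0$, and the assertion follows from differentiability.

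If $\|v\|\le1$, then $\varphi_0(b)=1$. For every large $j$, (3.1) gives $k\ge j$ with $\varphi(a+\theta_k)\le1-\gamma_j+\chi(s_j)<1$. $\square$

The first theorem shows that a generalized order guarantees existence only when a single linear scalarization solves every problem.

**Theorem 3.2 (existence for continuous costs).** *Every problem has a solution if and only if*
$$\text{there are }u\ne0\text{ and }r>0\text{ with }\langle u,\theta\rangle\le0\text{ for all }\theta\in\Theta\cap r\mathbb B.\tag{H}$$
*Under* (H), *every minimizer of $\langle u,f\rangle$ on $\Omega$ is a solution. If* (H) *fails, the following hold.*

(i) *There is a convex body $X\subset\mathbb R^d$ with $C^\infty$ boundary such that the cost $f(x,y)=x$ has no solution whenever $S$ is single-valued and continuous on $X$.*

(ii) *Suppose that every nonempty relatively open subset of $\Omega$ contains a homeomorphic copy of the closed $d$-dimensional ball. Then the costs admitting a solution form a meager subset of $C(\Omega;\mathbb R^d)$.*

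The assumption in (ii) holds, for example, for (2.3) with $\dim X\ge d$.

**Proof.** Under (H), apply Lemma 2.2(ii) with $D=\{z\mid\langle u,z\rangle\ge0\}$.

Suppose that (H) fails. By compactness of the unit sphere, each $\Theta\cap j^{-1}\mathbb B$ has a finite subset on which every nonzero linear functional takes a negative value. Listing these subsets gives a surrounding sequence $\theta_k\in\Theta$. Apply Lemma 3.1 to $\theta_k/\lambda$, where $\lambda>0$. Then $\lambda\{\varphi\le1\}$ is a $\Theta$-trap with $C^\infty$ boundary. Thus every neighborhood of the origin contains a smooth trap, and (i) follows from Lemma 2.2(i).

To prove (ii), let $\mathcal F_j$ be the set of costs for which (2.2) holds at some $\bar w$ with $U$ the ball of radius $1/j$ around $\bar w$. It suffices to show that $\mathcal F_j$ is nowhere dense.

Fix a cost $f_0$, a number $\varepsilon>0$, and a trap $A\subset\varepsilon\mathbb B$. By compactness, there is $\gamma>0$ such that
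$$\text{each }a\in A\text{ admits }\theta\in\Theta\text{ with }a+\theta+4\gamma\mathbb B\subset A.\tag{3.2}$$
Choose $\delta\in(0,1/j)$ so that $\|f_0(w)-f_0(w')\|\le\gamma$ whenever $\|w-w'\|<\delta$. Using a finite $\delta/2$-net, choose finitely many disjoint topological $d$-balls in $\Omega$ so that every open $\delta$-ball centered in $\Omega$ contains one of them. Map each of them homeomorphically onto $A$. By Tietze's theorem and projection onto $A$, these maps extend to a continuous $h\colon\Omega\to A$.

Let $\|f-f_0-h\|_\infty\le\gamma$ and $\bar w\in\Omega$. Put $a:=h(\bar w)$, take $\theta$ from (3.2), and let $\Gamma$ be one of the chosen balls lying within distance $\delta$ of $\bar w$. The mapping
$$\Phi(b):=f\big((h|_\Gamma)^{-1}(b)\big)-f(\bar w)+a,\qquad b\in A,$$
satisfies $\|\Phi(b)-b\|\le3\gamma$. For $z\in a+\theta+\gamma\mathbb B$, the mapping $b\mapsto b-\Phi(b)+z$ therefore sends the ball $z+3\gamma\mathbb B\subset A$ into itself. Brouwer's theorem gives $z\in\Phi(A)$. Hence
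$$f(\bar w)+\theta+\gamma\mathbb B\subset f(\Gamma),$$
and $f\notin\mathcal F_j$ by Lemma 2.2(i). Since $\|h\|_\infty\le\varepsilon$, the set $\mathcal F_j$ is nowhere dense. $\square$

For affine problems the half-space is replaced by a lexicographic order. That order appears in [7, Example 4.2] as a preference that is not closed.

**Theorem 3.3 (existence for affine problems).** *Every affine problem has a solution if and only if there is a basis $u_1,\dots,u_d$ of $\mathbb R^d$ with the following property: for every $\varepsilon>0$ there is $r>0$ such that*
$$\min_{1\le j\le d}\ \sum_{i=1}^j\varepsilon^{i-1}\langle u_i,\theta\rangle\le0\quad\text{for all }\theta\in\Theta\cap r\mathbb B.\tag{L}$$
*In this case, every lexicographic minimizer of $(\langle u_1,f\rangle,\dots,\langle u_d,f\rangle)$ solves the affine problem.*

**Proof.** Given a basis, call $z\ne0$ *positive* if the first nonzero number $\langle u_i,z\rangle$ is positive. Consider the simplicial cones
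$$T_\varepsilon:=\Big\{z\ \Big|\ \sum_{i=1}^j\varepsilon^{i-1}\langle u_i,z\rangle\ge0,\ \ j=1,\dots,d\Big\}.$$
Their nonzero elements are positive, and every finite set of positive vectors lies in $T_\varepsilon$ for small $\varepsilon$. Condition (L) says that each $\operatorname{int}T_\varepsilon$ misses $\Theta$ near the origin.

Assume (L), and let $\bar w$ be a lexicographic minimizer. Then $f(\Omega)-f(\bar w)$ is a finite union of polytopes whose vertices are positive or zero. It lies in some $T_\varepsilon$, and Lemma 2.2(ii) applies.

For the converse, let $\mathcal P$ be the family of sets $P\subset\mathbb R^d\setminus\{0\}$ that are closed under addition and multiplication by positive numbers and contain exactly one of $\pm z$ for each $z\ne0$. These are precisely the sets of positive vectors of bases, as follows by separation and induction on $d$; see [5]. Each defining condition involves finitely many vectors. Hence $\mathcal P$ is closed, and therefore compact, in $\{0,1\}^{\mathbb R^d}$; cf. [13].

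Suppose that (L) fails for every basis. Then every $P\in\mathcal P$ contains a finite set $F$, namely the generators of a suitable $T_\varepsilon$, such that $\operatorname{int}(\operatorname{cone}F)$ meets $\Theta$ arbitrarily near the origin. The sets $\{P'\in\mathcal P\mid F\subset P'\}$ are open. We can thus select finitely many such sets $F_1,\dots,F_s$ so that every $P\in\mathcal P$ contains one of them. Consider the polytope
$$A:=\sum_{g\in F_1\cup\dots\cup F_s}[-g,g].$$

A vertex $b$ of $A$ is the unique minimizer of some $\langle u,\cdot\rangle$ on $A$. Then $\langle u,g\rangle\ne0$ for every generator $g$, and $b+g\in A$ whenever $\langle u,g\rangle>0$. Taking a basis that starts with $u$, we find $l$ such that $\langle u,g\rangle>0$ for all $g\in F_l$. The tangent cone to $A$ at $b$ therefore contains $\operatorname{cone}F_l$.

The tangent cone at any other point of $A$ contains the tangent cone at some vertex. Since a polytope coincides near each point with the translated tangent cone, $A$ is a $\Theta$-trap. By Lemma 2.2(i), problem (2.3) with $X=A$ and $f(x,y)=x$ has no solution. $\square$

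Next we allow a random rotation of the cost vector. "Almost every" refers to Haar measure on the orthogonal group. Recall that the Fréchet normal cone $\widehat N(0;\Theta)$ consists of all $u$ with $\langle u,\theta\rangle\le o(\|\theta\|)$ as $\theta\to0$ in $\Theta$.

**Theorem 3.4 (existence for almost all rotations).**

(i) *For every problem, the cost $Rf$ admits a solution for almost every orthogonal $R$ if and only if*
$$\text{for every }\varepsilon>0\text{ there are a unit vector }u\text{ and }r>0\text{ with }\langle u,\theta\rangle\le\varepsilon\|\theta\|^2\text{ on }\Theta\cap r\mathbb B.\tag{P}$$

(ii) *The same conclusion holds for every affine problem if and only if $\widehat N(0;\Theta)\ne\{0\}$.*

**Proof.** (i) Let $A:=(2\varepsilon)^{-1}\mathbb B$, and let $a$ be a boundary point with inner unit normal $u$. Then $a+\theta\in\operatorname{int}A$ exactly when $\langle u,\theta\rangle>\varepsilon\|\theta\|^2$. If (P) fails, some such ball is a rotation-invariant trap. This proves necessity.

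Assume (P). Put $A:=f(\Omega)$ and $\sigma(v):=\min_{a\in A}\langle v,a\rangle$. By Alexandrov's theorem [11, Theorem 13.51] and homogeneity, the concave function $\sigma$ has a second-order expansion at almost every unit vector $v$. At such $v$, the minimizer is $\bar a=\nabla\sigma(v)$. Since $\sigma$ is Lipschitzian, there is $\beta>0$ with
$$\sigma(v+h)\ge\langle v+h,\bar a\rangle-\beta\|h\|^2\quad\text{for all }h.$$
Taking $h=(\bar a-a)/(2\beta)$ gives $\langle v,a-\bar a\rangle\ge\|a-\bar a\|^2/(4\beta)$ for all $a\in A$.

Let $V_j$ be the closed set of unit vectors $v$ for which some $\bar a\in A$ satisfies $\langle v,a-\bar a\rangle\ge\|a-\bar a\|^2/j$ on $A$. We have shown that the normalized measure of $V_j$ tends to one. Take $u_j$ from (P) with $\varepsilon=1/j$. Whenever $R^*u_j\in V_j$, Lemma 2.2(ii) applies to $Rf$ with $D=\{z\mid\langle u_j,z\rangle\ge\|z\|^2/j\}$. The measure of these $R$ equals that of $V_j$, which proves sufficiency.

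(ii) Let $u\in\widehat N(0;\Theta)$ be a unit vector. For almost every $R$, the functional $\langle u,R\,\cdot\rangle$ has a unique minimizer $\bar a$ on the polytope $\operatorname{conv}f(\Omega)$, and $\bar a\in f(\Omega)$. Then $R(f(\Omega)-\bar a)$ lies in $\{z\mid\langle u,z\rangle\ge\gamma\|z\|\}$ for some $\gamma\in(0,1)$, and Lemma 2.2(ii) applies.

Now let $\widehat N(0;\Theta)=\{0\}$. By compactness of the sphere, there is $\gamma\in(0,1)$ such that every cone $\{z\mid\langle u,z\rangle>\gamma\|z\|\}$ with $\|u\|=1$ meets $\Theta$ arbitrarily near the origin. Take a polytope $A$ with $\sqrt{1-\gamma^2}\,\mathbb B\subset A\subset\mathbb B$. Its tangent cone at a boundary point $a$ contains the above cone with $u=-a/\|a\|$, because every ray from $a$ in such a direction meets the inner ball. Hence $A$ and all its rotations are traps. $\square$

**Example 3.5 (the four criteria differ).** Let $\Theta=\{z\in\mathbb R^2\mid z_2\le\beta(z_1)\}$, where $\beta(0)=\beta'(0)=0$. The Fréchet normal cone is the ray through $(0,1)$, and the vectors $u$ in (H) and (P) and $u_1$ in (L) must lie on it. It follows that:

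- (H) holds exactly when $\beta\le0$ near zero;
- (L) holds exactly when $\beta\le0$ on a one-sided neighborhood of zero;
- (P) holds exactly when $\limsup_{t\to0}\beta(t)/t^2\le0$.

Thus $\beta(t)=t^3$ satisfies (L) and (P) but not (H). Among these three conditions, $t|t|$ satisfies only (L), $t^4$ satisfies only (P), and $t^2$ satisfies none.

## 4 Existence for EPECs via Nonconvex Ordering Cones

The criteria of Section 3 place no bound on the size of the problem. An order that violates all of them may still guarantee solutions for given $n$ and $m$. In this section $\Theta$ is a closed cone, not necessarily convex, with the *free disposal* property $\Theta-\mathbb R^d_+\subset\Theta$. Put $O:=\operatorname{int}\Theta$ and
$$\nu:=\inf\{K\ge1\mid\theta_1+\dots+\theta_K=0\text{ for some }\theta_1,\dots,\theta_K\in O\},$$
where $\inf\emptyset=\infty$.

We say that $v$ *improves* $w$ if $f(v)-f(w)\in O$. Free disposal gives $O-\mathbb R^d_+\subset O$ and $\Theta-\operatorname{int}\mathbb R^d_+\subset O$. We use three consequences.

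(a) A feasible point is a solution if and only if no sufficiently close feasible point improves it. For sufficiency take $z_k=\mathbf 1/k$. Necessity holds because $O$ is open. Likewise, a global solution is a feasible point that no feasible point improves.

(b) If $f$ is convex, $v$ improves $w$, and $[w,v]\subset\Omega$, then $w$ is not a solution. Indeed, every point of $(w,v]$ improves $w$.

(c) If $\nu\le K$, there are $a_1,\dots,a_K\in\mathbb R^d$ with $a_{s+1}-a_s\in O$ for all $s$, where $a_{K+1}:=a_1$. To obtain them, split summands in the definition of $\nu$ and take partial sums.

We first treat abstract equilibrium constraints. The proof adapts the classical combination of partitions of unity with Brouwer's theorem [2]. We keep one point and one weight in each convex piece and allow weight to pass between pieces where they meet.

**Theorem 4.1 (existence under piecewise convex equilibrium constraints).** *Let $\Omega$ be the union of nonempty compact convex sets $P_1,\dots,P_k$ of dimension at most $n$, and let $f$ be finite and convex on the whole space.*

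(i) *If $f$ is strictly convex and $\nu>\max\{nk,\,n+1\}$, then a solution exists.*

(ii) *If $\nu>(n+1)k$, then a global solution exists.*

**Proof.** (i) Let $C_j$ be the closed set of points of $P_j$ that no point of $P_j$ improves. Suppose that there is no solution. By (a), every $p\in C_j$ then belongs to $P_l\setminus C_l$ for some $l\ne j$.

Let $L>0$ be a common Lipschitz constant of the components $f_i$ on $\Omega$. By strict convexity and compactness, for each $\eta>0$ there is $\omega(\eta)>0$ such that
$$f(v)+f(w)-2f\big(\tfrac{v+w}2\big)\ge\omega(\eta)\mathbf 1\quad\text{if }v,w\in\Omega\text{ and }\|v-w\|\ge\eta.\tag{4.1}$$

*Step 1: moves.* To each $j$ and $p\in P_j$ we assign a *move*. It consists of a relatively open neighborhood of $p$ in $P_j$, a target index $l$, and a target point $v\in P_l$. There are two kinds.

- If $p\notin C_j$, take $l=j$ and a point $v\in P_j$ that improves $p$. The neighborhood consists of all points of $P_j$ improved by $v$. We call this move an *improvement*.
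- If $p\in C_j$, take $v=p$ and $l$ with $p\in P_l\setminus C_l$. Choose $0<\delta\le\eta$ so that $\operatorname{dist}(p;C_l)\ge2\eta$ and $kL\delta<\omega(\eta)$. The neighborhood is the open $\delta$-ball around $p$ in $P_j$. We call this move a *transfer*.

The covering dimension of $P_j$ is at most $n$. Hence $P_j$ has a finite continuous partition of unity subordinate to these neighborhoods, with at most $n+1$ functions nonzero at any point. Denote all these functions by $\phi_e$. Each index $e$ has a source $j(e)$ and inherits the data $l(e),v_e$ of its move, together with $\delta_e,\eta_e$ if the move is a transfer.

*Step 2: a fixed point.* Consider the compact convex set
$$Z:=\Big\{(\mu_j,\xi_j)_{j=1}^k\ \Big|\ \mu_j\ge0,\ \sum_j\mu_j=1,\ \xi_j\in\mu_jP_j\Big\}.$$
Write $w_j:=\xi_j/\mu_j$ when $\mu_j>0$. Put $t_e:=\mu_{j(e)}\phi_e(w_{j(e)})$, with $t_e:=0$ when $\mu_{j(e)}=0$. These functions are continuous on $Z$. The formulas
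$$\mu_j':=\sum_{l(e)=j}t_e,\qquad\xi_j':=\sum_{l(e)=j}t_ev_e$$
define a continuous mapping of $Z$ into itself. At a fixed point we have
$$\sum_{j(e)=j}t_e=\mu_j=\sum_{l(e)=j}t_e,\qquad\sum_{l(e)=j}t_e(v_e-w_j)=0\ \text{ if }\mu_j>0.\tag{4.2}$$

Call $e$ *active* if $t_e>0$. Improvements have $j(e)=l(e)$. By (4.2), the active transfers therefore form a circulation on $\{1,\dots,k\}$: at each index, their incoming and outgoing weights agree.

Let $J$ be the set of sources of active transfers. If there are none, let $J$ consist of one index with $\mu_j>0$. Let $E$ be the set of active $e$ with source in $J$. It is also the set of active $e$ with target in $J$. Split it into improvements $E_I$ and transfers $E_T$. A source of an active transfer has at most $n$ active improvements, so
$$|E_I|\le\max\{nk,\,n+1\}.\tag{4.3}$$

*Step 3: summation.* For $l\in J$, let $H_l$ be a matrix whose rows are subgradients of the $f_i$ at $w_l$. For $e\in E$ define
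$$B_e:=f(v_e)-f(w_{l(e)})-H_{l(e)}(v_e-w_{l(e)})\ge0.$$
Equations (4.2) yield
$$\sum_{e\in E}t_e\big(f(v_e)-f(w_{j(e)})\big)=\sum_{e\in E}t_eB_e.\tag{4.4}$$
Since $\|v_e-w_{j(e)}\|<\delta_e$ for $e\in E_T$, it follows that
$$\sum_{e\in E_I}t_e\big(f(v_e)-f(w_{j(e)})\big)\ \ge\ \sum_{e\in E_T}t_e\big(B_e-L\delta_e\mathbf 1\big).\tag{4.5}$$

We claim that all components of the right side are positive if $E_T\ne\emptyset$. A nonzero circulation is a positive combination of directed cycles of length at most $k$, so it suffices to consider one cycle. Let $e$ have the largest $\delta_e$ on this cycle, let $e'$ follow it, and put $l:=l(e)=j(e')$. Then
$$v_{e'}\in C_l,\qquad\|w_l-v_{e'}\|<\delta_{e'}\le\delta_e\le\eta_e,\qquad\operatorname{dist}(v_e;C_l)\ge2\eta_e.$$
Hence $\|v_e-w_l\|\ge\eta_e$. The subgradient inequality at the midpoint and (4.1) give
$$B_e\ge f(v_e)+f(w_l)-2f\big(\tfrac{v_e+w_l}2\big)\ge\omega(\eta_e)\mathbf 1.$$
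As $\omega(\eta_e)>kL\delta_e$, this term exceeds all the negative terms on the cycle combined. The claim follows.

If $E_T\ne\emptyset$, the claim forces $E_I\ne\emptyset$. If $E_T=\emptyset$, then $E_I=E\ne\emptyset$. In both cases the left side of (4.5) is a nonnegative vector and is a nonempty sum of $|E_I|$ elements of $O$. Subtracting this vector from one summand keeps that summand in $O$ and makes the sum zero. Thus $\nu\le|E_I|$, which contradicts (4.3).

(ii) Suppose that there is no global solution. Assign to every $p\in P_j$ a point $v$ that improves it, an index $l$ with $v\in P_l$, and the neighborhood of points improved by $v$. Construct the fixed point as in Step 2, and let $E$ consist of all active indices. Then (4.4) represents a nonnegative vector as a nonempty sum of at most $(n+1)k$ elements of $O$. Hence $\nu\le(n+1)k$, a contradiction. $\square$

We now specialize to complementarity constraints and show that these bounds are attained.

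**Theorem 4.2 (exact thresholds for EPECs governed by complementarity systems).** *Let $\Theta$ be a closed cone with free disposal, and fix $n\ge2$ and $m\ge1$. Consider all constraint systems (2.3) of these dimensions, with costs defined on $\mathbb R^{n+m}$.*

(i) *All problems with affine costs have solutions if and only if $\nu>n+m+1$.*

(ii) *All problems with strictly convex costs have solutions if and only if $\nu>n2^m$.*

(iii) *All problems with convex costs have global solutions if and only if $\nu>(n+1)2^m$.*

(iv) *All problems with Lipschitzian costs have solutions if and only if $\nu=\infty$.*

**Proof.** (i) Let $V$ be the range of the linear part of $f$, so $\dim V\le n+m$. If $\nu>n+m+1$, Carathéodory's theorem gives $0\notin\operatorname{conv}(O\cap V)$. This convex set is relatively open in $V$, possibly empty, so some linear functional $\langle u,\cdot\rangle$ is negative on it. No feasible point improves a minimizer of $\langle u,f\rangle$.

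Now let $\nu\le K:=n+m+1$. Take $X:=\operatorname{conv}\{0,e_1,\dots,e_n\}$, where $e_i$ are the coordinate vectors, and denote the points $0,e_3,\dots,e_n$ by $b_1,\dots,b_{n-1}$. Put
$$\tau_s:=\frac s{m+1},\qquad p_s:=(1-\tau_s)e_1+\tau_se_2,\qquad s=0,\dots,m+1.$$
The simplices $\operatorname{conv}\{b_1,\dots,b_{n-1},p_s,p_{s+1}\}$, $s=0,\dots,m$, triangulate $X$. Consider the lower level
$$y_i=\max\{0,\ (1-\tau_i)x_2-\tau_ix_1\},\qquad i=1,\dots,m,$$
which is (2.3) with $M=I$. The function $y_i$ vanishes at the points $b_j$ and equals $\max\{0,\tau_s-\tau_i\}$ at $p_s$. It is affine on each simplex.

The $K$ vertices, lifted to $\Omega$, are affinely independent. Indeed, $b_1,\dots,b_{n-1},p_0,p_1$ are affinely independent and have $y=0$, while the last nonzero component of $y$ at $p_{i+1}$ is $y_i$. Arrange the vertices in the cycle
$$p_0\to p_1\to\dots\to p_{m+1}\to b_1\to\dots\to b_{n-1}\to p_0,$$
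and let $f$ be the affine mapping that sends their lifts, in this order, to the points $a_1,\dots,a_K$ from (c).

Given $w\in\Omega$, look at the vertices that have positive barycentric weight in $w$. Select the $p_s$ with least index if there is one, and any $b_j$ otherwise. The successor of the selected vertex lies in a common simplex with $w$. Moving the weight of the selected vertex to its successor changes $f$ by a positive multiple of some $a_{s+1}-a_s\in O$. By (b), $w$ is not a solution.

(ii) Sufficiency follows from Theorem 4.1(i), since $k\le2^m$ and $n+1\le n2^m$. For necessity, put $k:=2^m$ and assume $\nu\le K:=nk$.

*The constraints.* We use a triangular system with exponentially many pieces, in the spirit of [9]. Take $X=[-1,1]^n$, put $s_0:=x_1$, and let
$$y_i=\max\{0,s_{i-1}\},\quad s_i:=4y_i-2s_{i-1}-1\quad(1\le i<m),\qquad y_m=\max\{0,x_2\}.$$
This is a linear complementarity system whose matrix $M$ is lower triangular with unit diagonal. Substituting $y_i=\lambda^iy_i'$ and dividing the $i$th row by $\lambda^i$ makes the matrix positive definite for large $\lambda$.

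On the feasible set we have $s_i=2|s_{i-1}|-1$. This mapping sends each half of $[-1,1]$ affinely onto $[-1,1]$. Hence the pieces are the graphs over $k$ boxes, obtained by cutting the range of $x_1$ into $2^{m-1}$ equal intervals and the range of $x_2$ into two. Going along one row of this grid and back along the other, we order the pieces cyclically as $P_1,\dots,P_k$, so that consecutive pieces share a facet.

Choose distinct points $p_j\in\operatorname{ri}(P_j\cap P_{j+1})$, with indices modulo $k$. In $\operatorname{ri}P_j$ choose $n-1$ further points that, together with $p_{j-1}$ and $p_j$, span an $n$-simplex $D_j$. Listing these further points between $p_{j-1}$ and $p_j$ gives a cycle $w_1,\dots,w_K$. The only points of this cycle in $P_j$ are the vertices of $D_j$.

*The costs.* Take $a_1,\dots,a_K$ from (c), and on $D:=\operatorname{conv}\{w_1,\dots,w_K\}$ define
$$g_i(w):=\min\Big\{\sum_s\lambda_s(a_s)_i\ \Big|\ \lambda_s\ge0,\ \sum_s\lambda_s=1,\ \sum_s\lambda_sw_s=w\Big\}.$$
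On $D$, the function $g_i$ is a maximum of finitely many affine functions. Extend it to $\mathbb R^{n+m}$ by this formula.

Since $P_j$ is a face of $\Pi\supset D$, a convex combination of the $w_s$ that lies in $P_j$ involves only vertices of $D_j$. Therefore $D\cap P_j=D_j$, and on $D_j$ the mapping $g$ is affine with $g(w_s)=a_s$ at the vertices.

Write $D$ as the solution set of finitely many affine inequalities, and let $h\ge0$ be their maximal violation. Hoffman's error bound [6] gives $\gamma>0$ with $h(w)\ge\gamma\operatorname{dist}(w;D_j)$ for all $j$ and $w\in P_j$. For $\rho,\varepsilon>0$, the cost
$$f(w):=g(w)+\big(\rho h(w)+\varepsilon\|w\|^2\big)\mathbf 1$$
is strictly convex.

*Absence of solutions.* Let $w\in D_j\setminus\{p_j\}$. Some vertex $w_s\ne p_j$ has barycentric weight $\lambda>0$ in $w$. Then $v:=w+\lambda(w_{s+1}-w_s)\in D_j$ and
$$\lambda^{-1}\big(f(v)-f(w)\big)=a_{s+1}-a_s+\varepsilon\lambda^{-1}\big(\|v\|^2-\|w\|^2\big)\mathbf 1.$$
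The coefficient of $\varepsilon$ is bounded uniformly in $w$. Fix $\varepsilon$ so small that the right side always belongs to $O$. The same argument covers $p_j$, viewed as a point of $D_{j+1}$.

Next let $w\in P_j\setminus D_j$, and let $v$ be its projection onto $D_j$. If $L$ is a common Lipschitz constant of the functions $g_i+\varepsilon\|\cdot\|^2$ on $\Omega$, then
$$f(v)-f(w)\le(L-\rho\gamma)\|v-w\|\,\mathbf 1.$$
For $\rho>L/\gamma$, the point $v$ improves $w$. Thus every feasible point is improved within a piece containing it, and there is no solution by (b).

(iii) Sufficiency is Theorem 4.1(ii). If $\nu\le K:=(n+1)2^m$, repeat the construction in (ii) with $n$-simplices $D_j\subset\operatorname{ri}P_j$, listing their $K$ vertices one simplex after another. For small $\varepsilon$, the last vertex of $D_j$ is improved by the first vertex of $D_{j+1}$. All other feasible points are improved as before. Hence there is no global solution.

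(iv) If $\nu=\infty$, then $0\notin\operatorname{conv}O$. Since $\Theta\subset\operatorname{cl}O$, separation gives (H), and Theorem 3.2 applies.

If $\nu<\infty$, choose $m'\ge1$ with $\nu\le n+m'+1$. Part (i) gives a problem without solutions, with polytope $X\subset\mathbb R^n$, solution map $S'$, and affine cost $f'$. The Lipschitzian cost $f(x,y):=f'(x,S'(x))$ then has no solution under any system (2.3) over $X$, because both feasible sets project homeomorphically onto $X$. $\square$

**Example 4.3 (voting among the leaders).** Let $\mathcal W$ be a nonempty family of nonempty *winning coalitions* in $\{1,\dots,d\}$, and put
$$\Theta:=\bigcup_{I\in\mathcal W}\{z\mid z_i\le0\text{ for all }i\in I\}.$$
A solution is then a feasible point at which no winning coalition can strictly lower all its costs by a small feasible change.

Here $\nu$ is the Nakamura number. Indeed, vectors that are negative on coalitions with a common member cannot sum to zero. If the coalitions have no common member, each coordinate of the sum can be cancelled using a coalition that omits it.

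Suppose, in particular, that a change is adopted when all but at most $\tau$ leaders gain, where $1\le\tau<d$. Then $\nu=\lceil d/\tau\rceil$. In the setting of Theorem 4.2, solutions are guaranteed for affine costs exactly when $\tau<d/(n+m+1)$, and for strictly convex costs exactly when $\tau<d/(n2^m)$.

One case remains undetermined. For costs that are convex but not necessarily strictly convex, Theorem 4.2 shows that local solutions always exist if $\nu>(n+1)2^m$ and may fail to exist if $\nu\le n2^m$. We do not know the exact threshold between these values.
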